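\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Limits of Recycling: The Cost of Ill-Conditioning in Private Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private distributed algorithm pays for every iteration that touches the data, and ill-conditioned problems take many iterations. Recycled ADMM lowers this cost by reusing earlier releases. We determine how much any such method can save in high-dimensional Gaussian linear regression. Each of $N$ nodes holds $B$ i.i.d.\ records in dimension $d$, the unknown feature covariance has condition number $\kappa$, and all messages together must be $(\varepsilon,\delta)$-differentially private, with $\delta$ zero or polynomially small. Let $\cE=NB^2\varepsilon^2$. When $d\gtrsim\kappa^2(B+\log N)$ and $\cE\lesssim d^3/\kappa$, the minimax excess loss is $\tilde\Theta(\min\{1,\kappa d^2/\cE\})$. The lower bound holds for every algorithm, with any number of iterations and messages of any length. A gradient method with pure privacy attains it. The factor $\kappa$ is absent with a trusted curator or a known covariance. It also disappears once $\cE$ exceeds $d^3$ by logarithmic factors, where recycling a covariance estimate gives the optimal loss $\tilde\Theta(d^2/\cE)$. In particular, locally private regression with an unknown, ill-conditioned covariance requires $\tilde\Omega(d^{5/2}/\varepsilon^2)$ users, whereas $\tilde O(d^2/\varepsilon^2)$ suffice when the covariance is known.
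\end{abstract}

\section{Introduction}

When data are spread over many parties, a model is usually trained by alternating local computation with the exchange of messages. An observer may record every message, so the whole exchange has to be differentially private \cite{dwork}. Each iteration then uses up part of the privacy budget. The number of iterations grows with the condition number $\kappa$ of the problem, and the privacy-accuracy tradeoff deteriorates with it.

This difficulty has shaped the work on private ADMM. Zhang and Zhu \cite{zhu} bound the privacy loss of a single iteration. Zhang, Khalili and Liu \cite{madmm} account for the entire process, and Cyffers et al.\ \cite{cyffers} analyze private ADMM as a noisy fixed-point iteration. In Recycled ADMM (R-ADMM), Zhang, Khalili and Liu \cite{radmm} compute every second update from earlier releases, so that half of the iterations cost no privacy. This raises the question of how far recycling can go. One might hope to extract enough curvature information from earlier releases to make nearly all iterations free, and so to remove the dependence on $\kappa$.

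There is a good reason for this hope. A trusted curator can solve Gaussian linear regression with a number of records that does not depend on $\kappa$ \cite{liu,issp}. The same is true of mean estimation in the Mahalanobis norm \cite{brown}. These methods bypass private estimation of the covariance \cite{klsu}, which is provably more expensive \cite{kms}.

Known lower bounds do not prevent a network from doing the same. Lowy and Razaviyayn \cite{lowy} and Gao et al.\ \cite{gao} determine the optimal rates for worst-case Lipschitz losses, but their hard instances are not Gaussian regression problems. Fisher information and related arguments for locally private and federated estimation \cite{duchi,barnes,ccv,li} give the rate $d^2/\cE$ of a well-conditioned problem; see also \cite{auddy}. Chen et al.\ \cite{chen} study how the feature distribution affects private regression, up to factors polynomial in $d$. No argument that fixes the covariance can produce a factor $\kappa$ in the Gaussian model, because the nodes could then whiten their features.

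In this study we prove that the factor $\kappa$ is unavoidable when the dimension is large and the budget $\cE=NB^2\varepsilon^2$ is at most of order $d^3/\kappa$ (Theorem \ref{thm:main}). The bound makes no assumption on the form of the updates or of the noise. It is matched, up to logarithms, by a method that takes about $\kappa$ gradient steps and pays separately for each one (Algorithm \ref{alg:grad}). In this range no form of recycling, acceleration or preconditioning can improve on that method by more than logarithmic factors. To our knowledge this is the first such bound for arbitrary algorithms, even in the local model $B=1$.

We also show that recycling does remove the factor $\kappa$ when the budget is larger. If $\cE$ exceeds $d^3$ by logarithmic factors, the nodes can release a coarse covariance estimate and reuse it in all later updates (Algorithm \ref{alg:rec}). Thus the budget at which recycling begins to improve the rate is located within a factor $\tilde O(\kappa)$.

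Section \ref{sec:pre} sets up the problem. Section \ref{sec:alg} gives the algorithms and Section \ref{sec:upper} analyzes them. The lower bounds are in Section \ref{sec:lower}. Section \ref{sec:disc} discusses their scope and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

A connected network has $N$ nodes. Node $i$ holds a dataset $D_i$ of $B$ records $(x,y)\in\R^d\times\R$. All records are drawn independently from one distribution in the class $\mathcal P(\kappa)$. This class consists of the centered, jointly Gaussian distributions with
\[
\E y^2\le1,\qquad \kappa^{-1}I\preceq\Sigma:=\E xx^T\preceq I .
\]
The expected loss of $f\in\R^d$ is $\E(f^Tx-y)^2$. If $f^*$ minimizes it, the excess loss of $f$ is $\|f-f^*\|_\Sigma^2=(f-f^*)^T\Sigma(f-f^*)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

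\subsection{Differential Privacy}

A \emph{distributed algorithm} produces a finite sequence of messages. Each message is computed by one node from its own data, its own independent random coins and the earlier messages. The earlier messages determine the sender. The \emph{transcript} $\tau$ consists of all messages and any public coins, and the output $\hat f$ is a function of $\tau$. We use the privacy definition of \cite{madmm,radmm}, allowing an additive $\delta$.

\begin{definition}\label{def:dp}
A distributed algorithm is $(\varepsilon,\delta)$-differentially private if
\[
\Pr(\tau\in S\mid D_{all})\le e^{\varepsilon}\Pr(\tau\in S\mid\hat D_{all})+\delta
\]
for every event $S$ and all $D_{all}=(D_1,\dots,D_N)$ and $\hat D_{all}$ that differ in one record.
\end{definition}

Throughout, $0<\varepsilon\le1$ and
\[
\cE=NB^2\varepsilon^2,\qquad B_+=B+\log(2N),\qquad\Lambda=3\log(2dN\kappa).
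\]
A tilde hides powers of $\Lambda$. The best achievable tradeoff is
\[
R(\varepsilon,\delta)=\inf\ \sup_{\mathcal P(\kappa)}\ \E\min\{1,\|\hat f-f^*\|_\Sigma^2\},
\]
where the infimum is over all $(\varepsilon,\delta)$-differentially private distributed algorithms.

\subsection{Private ADMM and Recycled ADMM}

The algorithms of \cite{zhu,madmm,radmm} all have the above form. A perturbed primal update is a message that depends on the local data, and a recycled update is a message that does not. A secret penalty parameter is part of a node's own coins. Forwarding a message costs no privacy, so we describe our algorithms as if all messages were broadcast.

\section{Algorithms}\label{sec:alg}

\subsection{Releasing a Local Average}

Suppose record $j$ of a node determines a vector $v_j$, and let $L>0$ be a public scale. Put $\eta=\varepsilon/(23L\sqrt\Lambda)$, and let $[t]$ denote $t$ clipped to $[-\varepsilon/4,\varepsilon/4]$. The procedure $\textsc{Release}(v_1,\dots,v_B;L)$ draws $\xi$ from the density proportional to
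\begin{equation}\label{eq:release}
\exp\Big(-\tfrac12\|\xi\|^2+\sum_{j=1}^B[\eta\,\xi^Tv_j]\Big)
\end{equation}
and sends $\xi/(\eta B)$. This is an exponential mechanism \cite{mt} with a clipped log-likelihood, a device also used in private testing \cite{canonne}. Without the clipping it would send the average of the $v_j$ plus Gaussian noise.

\subsection{A Gradient Method}

Algorithm \ref{alg:grad} uses a fresh group of nodes for each iteration. Here $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Private gradient method}\label{alg:grad}
Set $T=\lceil\kappa\Lambda\rceil$ and $f(0)=0$. If $N<T$, output $0$\;
Form $T$ disjoint groups of $\lfloor N/T\rfloor$ nodes\;
\For{$t=0$ \KwTo $T-1$}{
Each node of group $t$ runs \textsc{Release} on $v_j=x_j(x_j^Tf(t)-y_j)$ with $L=C_1\sqrt d\,\Lambda$\;
Obtain $f(t+1)$ by subtracting the average of these messages from $f(t)$\;
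}
Output $f(T)$\;
\end{algorithm}

\subsection{Recycling a Covariance Estimate}

Algorithm \ref{alg:rec} first whitens the features by the recursive preconditioning idea of Kamath et al.\ \cite{klsu}. It then reuses the whitening matrix in every gradient step.

\begin{algorithm}[h]
\caption{Private recycled method}\label{alg:rec}
Set $P=I$. Split half of the nodes into $\lceil\log_2(2\kappa)\rceil$ equal groups\;
\For{each group}{
Each node of the group runs \textsc{Release} on $v_j=(Px_j)(Px_j)^T$ with $L=C_1d\Lambda$\;
Let $\hat\Sigma$ be the symmetrized average of these messages\;
Replace $P$ by $(\hat\Sigma+I/8)^{-1/2}P$. If this is undefined, output $0$\;
}
Run Algorithm \ref{alg:grad} on the other nodes, with features $Px$ and $T=\lceil3\Lambda\rceil$\;
Output $P^Tf(T)$\;
\end{algorithm}

\section{Privacy and Convergence Analysis}\label{sec:upper}

\begin{lemma}\label{lem:release}
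\textsc{Release} is $(\varepsilon,0)$-differentially private. Suppose $B\le d$ and the matrix $V=[v_1,\dots,v_B]$ satisfies
\begin{equation}\label{eq:gram}
\|V^TV\|_{\rm op}\le L^2,\qquad\|V^TV\mathbf 1\|_\infty\le L^2 .
\end{equation}
Then the message is within total variation distance $4Be^{-\Lambda}$ of $\cN(V\mathbf 1/B,\ (\eta B)^{-2}I)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:release}.\end{proof}

\begin{theorem}\label{thm:upper}
Both algorithms are $(\varepsilon,0)$-differentially private. For $B\le d$, Algorithm \ref{alg:grad} gives
\[
R(\varepsilon,0)\le C\Lambda^5\kappa d^2/\cE .
\]
If also $\cE\ge C\Lambda^5d^3$, Algorithm \ref{alg:rec} gives $R(\varepsilon,0)\le C\Lambda^5d^2/\cE$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\section{Sample Complexity Analysis}\label{sec:lower}

Throughout this section $0\le\delta\le(\varepsilon/d)^8$.

\subsection{The Optimal Tradeoff}

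\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c_*>0$ with the following property. Let
\[
K=c_*\min\Big\{\kappa,\ \sqrt{d/B_+},\ d^3/\cE\Big\}.
\]
If $K\ge2$, then
\[
R(\varepsilon,\delta)\ge c\min\{1,\ Kd^2/\cE\}.
\]
\end{theorem}

Together with Theorem \ref{thm:upper}, this determines the tradeoff in two regimes.

\begin{corollary}\label{cor:tight}
Let $\kappa\ge C$ and $d\ge\kappa^2B_+$. Then
\[
R(\varepsilon,\delta)=
\begin{cases}
\tilde\Theta\big(\min\{1,\kappa d^2/\cE\}\big),&\cE\le d^3/\kappa,\\[2pt]
\tilde\Theta\big(d^2/\cE\big),&\cE\ge C\Lambda^5d^3 .
\end{cases}
\]
\end{corollary}

For $B=1$, Theorem \ref{thm:main} says that a sufficiently small constant excess loss requires $\tilde\Omega(d^2\min\{\kappa,\sqrt d\}/\varepsilon^2)$ users, even with full interaction. If $\Sigma$ were known, whitening followed by Algorithm \ref{alg:grad} would need only $\tilde O(d^2/\varepsilon^2)$.

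The same obstruction applies to binary classification, the task studied in \cite{radmm}, and to mean estimation.

\begin{corollary}\label{cor:other}
Let $K\ge2$ be as in Theorem \ref{thm:main}, and put $\rho=\min\{1,Kd^2/\cE\}$. For each task below and each $(\varepsilon,\delta)$-differentially private distributed algorithm, there are $\nu$ and $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|\nu\|_{\Sigma^{-1}}\le1$ for which the stated bound holds.
\begin{enumerate}
\item Let $y$ be uniform on $\{-1,1\}$ and $x\mid y\sim\cN(y\nu,\Sigma)$. The expected error rate of $\operatorname{sign}(\hat f^Tx)$ exceeds the Bayes error by at least $c\sqrt\rho$.
\item Let $x\sim\cN(\nu,\Sigma)$. The estimate $\hat\nu$ satisfies $\E\|\hat\nu-\nu\|^2_{\Sigma^{-1}}\ge c\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Theorem \ref{thm:main} and its corollaries]See Appendix \ref{app:reduce}.\end{proof}

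\subsection{The Hard Family}

All three lower bounds come from one model. Let $m=\lfloor d/2\rfloor$ and $n=d-m$. Draw $\Theta\in\R^{m\times n}$ with independent $\cN(0,K/n)$ entries, and independently draw $\mu\sim\cN(0,\frac{\alpha^2}{m}I_m)$. A record with label $y$ has features $(g,z)$, where
\begin{equation}\label{eq:model}
z=\Theta g+\mu y+w,\qquad g\sim\cN(0,I_n),\quad w\sim\cN(0,I_m).
\end{equation}
The vectors $g,w$ are independent of each other and across records. Write $y_i\in\R^B$ for the labels of node $i$.

\begin{theorem}\label{thm:core}
There are absolute constants $c_0,d_0>0$ with the following property. Fix the labels and a number $Y\ge B$ such that $\max_i\|y_i\|^2\le Y$ and $\sum_i\|y_i\|^2\le8NB$. Suppose
\[
d\ge d_0,\qquad K\ge2,\qquad K^2Y\le d,\qquad K\cE\le c_0d^3,\qquad\alpha^2=\min\{1/4,\ Kd^2/\cE\}.
\]
If $\tau$ is the transcript of an $(\varepsilon,\delta)$-differentially private distributed algorithm, then every estimator $\hat\mu(\tau,\Theta)$ satisfies $\E\|\hat\mu-\mu\|^2\ge c\alpha^2$.
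\end{theorem}
\begin{proof}See Appendix \ref{app:core}.\end{proof}

The bound therefore holds even if the labels are public and $\Theta$ is disclosed after the last message.

The idea of the proof is as follows. A node that knew $\Theta$ would subtract $\Theta g$ and reduce the variance of $z$ by a factor of about $K$. A node with fewer than $n$ records cannot do this on its own. In fact, if $G$ collects its vectors $g$ and $G^Th=y_i$, then adding $v$ to $\mu$ changes its data exactly as adding $vh^T$ to $\Theta$ does. Hence the node's messages can be very sensitive to $\mu$ only in directions where the rest of the network has already learned $\Theta$.

An interactive algorithm can learn a few such directions and concentrate its budget on them. For this reason the usual bound on the trace of the Fisher information \cite{barnes,ccv} cannot be improved. We instead discount these directions with a resolvent, and prove a van Trees inequality \cite{gill} with this matrix as a weight.

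\section{Discussion}\label{sec:disc}

\subsection{What Recycling Can Improve}

In the first regime of Corollary \ref{cor:tight}, excess loss $\alpha^2$ requires $\varepsilon\gtrsim d\sqrt\kappa/(\alpha B\sqrt N)$. An algorithm can use fewer iterations, or touch the data in fewer of them, but it cannot avoid this cost. Constant-factor gains, such as the halving of data accesses in R-ADMM, are consistent with the bound.

\subsection{Other Perturbation Methods and Privacy Definitions}

The authors of \cite{radmm} suggest that their conclusions do not depend on the perturbation method or on the privacy definition. The limit proved here has this property. It holds for all mechanisms and for polynomially small $\delta$, and it is attained with $\delta=0$. It does rely on the whole transcript being private, so it does not cover secure aggregation or secret shared randomness.

\subsection{Range of the Lower Bound}

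Some restrictions on $\cE$ and $B$ are necessary. Algorithm \ref{alg:rec} removes $\kappa$ when $\cE$ is about $d^3$. A node with $\tilde\Omega(d/\varepsilon)$ records can reach constant excess loss by itself under approximate privacy \cite{liu}. Our hypotheses are within factors $\kappa$ and $\kappa^2$ of these thresholds, for constant $\varepsilon$ and up to logarithms. They exclude nodes with more records than features, as in the experiments of \cite{radmm}. We expect that for $B=1$ and very large $\kappa$ the number of users needed is about $d^3/\varepsilon^2$. We have proved only the exponent $5/2$.

\section{Conclusion}\label{sec:conc}

We determined the privacy-accuracy tradeoff of distributed Gaussian regression in high dimension, outside a range of budgets of multiplicative width $\tilde O(\kappa)$. Below that range every algorithm pays a factor $\kappa$ that a trusted curator avoids. Above it, recycling a covariance estimate removes the factor.

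\appendices

\section{Proof of Lemma \ref{lem:release}}\label{app:release}

Changing one record changes the exponent in \eqref{eq:release} by at most $\varepsilon/2$. It changes the logarithm of the normalizing constant by at most the same amount. This proves privacy.

Relative to $\cN(\eta V\mathbf 1,I)$, the density \eqref{eq:release} is proportional to $r=\exp\sum_j([t_j]-t_j)$, where $t=\eta V^T\xi$. The total variation distance is at most $\E|r-1|$ under this Gaussian. Put $s^2=\varepsilon^2/(512\Lambda)$. By \eqref{eq:gram}, $|\E t_j|\le\varepsilon/8$, and $\tilde t=t-\E t$ has covariance at most $s^2I$.

Let $S$ be the set of clipped indices. For $j\in S$ we have $|\tilde t_j|\ge\varepsilon/8$, and so
\[
|[t_j]-t_j|\le|\tilde t_j|\le8\tilde t_j^2/\varepsilon\le\tilde t_j^2/(8s^2),\qquad\tilde t_j^2/(8s^2)\ge\Lambda .
\]
Thus $|r-1|\le\exp(\|\tilde t_S\|^2/(4s^2)-|S|\Lambda)$ if $S\ne\emptyset$, and $r=1$ otherwise. For a fixed set $S$ we have $\E\exp(\|\tilde t_S\|^2/(4s^2))\le2^{|S|/2}$. Summing over nonempty sets gives
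\[
\E|r-1|\le(1+\sqrt2e^{-\Lambda})^B-1\le4Be^{-\Lambda}.
\]

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Each node uses its data in at most one call to \textsc{Release}, which proves privacy. The events used below fail with total probability at most $CNde^{-\Lambda}\le C/N\le Cd^2/\cE$, which is within the claimed bounds.

\emph{Algorithm \ref{alg:grad}.} We may assume $\Lambda^5\kappa d^2/\cE\le c$, since otherwise the claim is trivial. Then $N\ge T$.

Suppose $\|f(t)-f^*\|_\Sigma\le2$, so that the residuals $x_j^Tf(t)-y_j$ have variance at most $5$. By Gaussian tail bounds, at each node of the group the residuals are at most $C\sqrt\Lambda$ and the feature matrix has operator norm at most $C\sqrt{d\Lambda}$. Hence $\|V\|_{\rm op}^2\le Cd\Lambda^2$. Since $x_j$ is independent of $\sum_{k\ne j}v_k$, we also have
\[
\Big|v_j^T\sum_{k\ne j}v_k\Big|\le C\Lambda\|V\|_{\rm op}\sqrt B\le Cd\Lambda^2 .
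\]
So \eqref{eq:gram} holds, and Lemma \ref{lem:release} lets us couple the messages with their Gaussian versions. With $\Delta_t=f(t)-f^*$, this gives
\[
\Delta_{t+1}=(I-\Sigma)\Delta_t-e_t-\zeta_t .
\]
The $\zeta_t$ are independent $\cN(0,vI)$ with $v\le C\kappa d\Lambda^4/\cE$, and $e_t$ is the sampling error. Bernstein's inequality, applied to each coordinate, gives $\|\Sigma^{-1/2}e_t\|^2\le Cd\Lambda^2T/(NB)$.

Unroll the recursion, using $\|\Delta_0\|_\Sigma\le1$. Since $\|\Sigma(I-\Sigma)^k\|_{\rm op}\le1/(k+1)$, the sampling errors contribute at most $C\Lambda\max_t\|\Sigma^{-1/2}e_t\|$ to $\|\Delta_t\|_\Sigma$. The Gaussian terms have total covariance at most $v\Sigma^{-1}$, so they contribute at most $C\sqrt{vd\Lambda}$. As $B\varepsilon^2\le d$,
\[
\|\Delta_t\|_\Sigma\le e^{-t/\kappa}+C\sqrt{\Lambda^5\kappa d^2/\cE}.
\]
This is at most $2$, which closes the induction. Taking $t=T$ gives the claim.

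\emph{Algorithm \ref{alg:rec}.} Suppose the current covariance $\Sigma_P=P\Sigma P^T$ lies between $I/k$ and $I$. The Gram entries $((Px_j)^TPx_l)^2$ are at most $Cd^2\Lambda^2$ for $j=l$ and at most $Cd\Lambda^2$ otherwise. All row sums are therefore at most $Cd^2\Lambda^2$, which gives \eqref{eq:gram}.

The noise in $\hat\Sigma$ has squared operator norm at most $Cd^3\Lambda^5/\cE$. The sampling error has squared operator norm at most $Cd\Lambda^2/(NB)$. By the hypothesis on $\cE$, we get $\|\hat\Sigma-\Sigma_P\|_{\rm op}\le1/8$, that is,
\[
\Sigma_P\preceq\hat\Sigma+I/8\preceq\Sigma_P+I/4 .
\]
The next covariance thus lies between $I/(1+k/4)$ and $I$. After the last group it lies between $I/3$ and $I$, and the first part applies with $3$ in place of $\kappa$.

\section{Proof of Theorem \ref{thm:core}}\label{app:core}

\subsection{The Scores of the Transcript}

Write the features of node $i$ as $G_i\in\R^{n\times B}$ and $Z_i=\Theta G_i+\mu y_i^T+W_i\in\R^{m\times B}$. To control second derivatives, we condition on part of the noise, in the spirit of stochastic localization \cite{eldan}. This does not change the algorithm or the law of the data.

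Take independent standard Brownian motions $\omega_i$ in $\R^m$. Represent $W_i$ as $Y^{-1/2}\omega_i(1)y_i^T$ plus an independent matrix with i.i.d.\ rows $\cN(0,I-y_iy_i^T/Y)$. For a time $u\in[0,1/2]$ we then have
\[
Z_i=\Theta G_i+\big(\mu+Y^{-1/2}\omega_i(u)\big)y_i^T+\tilde W_i .
\]
The rows of $\tilde W_i$ are i.i.d.\ $\cN(0,\Gamma_i)$, where $\Gamma_i=I-uy_iy_i^T/Y\succeq I/2$. Let $\cG$ be generated by $\Theta$, $\mu$ and the Brownian motions up to time $u$. Let $\cF$ be generated by $\cG$ and $\tau$. We suppress $u$ in the notation.

Consider the reference experiment in which all entries of all $G_i,Z_i$ are independent standard Gaussians. In it the datasets remain independent given $\tau$. This follows by induction, because each message changes only the conditional law of its sender's data and coins. Let $\ell_i$ be the density of $D_i$ given $\cG$ relative to its reference law, and let $q_i=\E_{\rm ref}[\ell_i\mid\tau]$. In the true experiment, $\tau$ given $\cG$ has density $\prod_iq_i$ relative to its reference law, and the datasets are independent given $\cF$.

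Consequently, if $U_i$ is a function of $D_i$ and $\cG$ with $\E[U_i\mid\cG]=0$, then
\begin{equation}\label{eq:orth}
\E\big\langle\E[U_i\mid\cF],\E[U_j\mid\cF]\big\rangle=\E\langle U_i,U_j\rangle=0\qquad(i\ne j).
\end{equation}

The hypotheses give $B\le d/4$, so we may define
\[
s_i=\tilde W_i\Gamma_i^{-1}y_i,\qquad S_i=\tilde W_i\Gamma_i^{-1}G_i^T,\qquad h_i=G_i(G_i^TG_i)^{-1}y_i .
\]
Here $s_i=\nabla_\mu\log\ell_i$ and $S_i=\nabla_\Theta\log\ell_i$. The confounding described in Section \ref{sec:lower} is the identity
\begin{equation}\label{eq:confound}
s_i=S_ih_i .
\end{equation}
Put
\[
a_i=\E[s_i\mid\cF]=\nabla_\mu\log q_i,\qquad A_i=\E[S_i\mid\cF]=\nabla_\Theta\log q_i,\qquad b_i=\E[h_i\mid\cF],\qquad H_i=\nabla_\mu a_i .
\]
Sums over $i$ run from $1$ to $N$. Write $a=\sum_ia_i$, $A=\sum_iA_i$, $\mathbf a=[a_1,\dots,a_N]$ and $\mathbf b=[b_1,\dots,b_N]$. The prior scores are $a_0=-m\mu/\alpha^2$ and $A_0=-n\Theta/K$.

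Every derivative of $q_i$ in $(\Theta,\mu)$, divided by $q_i$, is the conditional expectation of a polynomial in Gaussian variables. So $q_i$ is smooth for almost every $\tau$, and these ratios have moments of all orders. Also $h_i$ has a finite eighth moment. These facts justify the integrations by parts and the uses of It\^o's formula below.

\subsection{Consequences of Privacy}

\begin{lemma}\label{lem:dp}
For every $u$, and also conditionally on $\cG$,
\[
\sum_i\E\big(\|a_i\|^2+\|A_i\|^2+d^2\|b_i\|^2\big)\le C\cE,\qquad\sum_i\E\|a_i\|^4\le CY^2\cE .
\]
\end{lemma}

\begin{proof}
We use the resampling argument of tracing attacks \cite{cwz}. Condition on $\cG$. Let $U=\sum_{j=1}^BU_j$ be a function of the data of node $i$. Assume that, given all records other than record $j$ of this node, $U_j$ has mean zero and covariance at most $\sigma_j^2I$. Put $\bar U=\E[U\mid\cF]$ and $\psi(\tau)=\|\bar U\|^2\bar U$. Then
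\[
\E\|\bar U\|^4=\sum_j\E\langle\psi(\tau),U_j\rangle .
\]

Resample record $j$ given the other records, and let $\tau'$ be a transcript on the new data. It has the same law as $\tau$, and it is independent of $U_j$ given the other records. Hence
\[
\E\langle\psi(\tau'),U_j\rangle=0,\qquad\E|\langle\psi(\tau'),U_j\rangle|\le\sigma_j\|\bar U\|_{L^4}^3 .
\]
Given both datasets, let $\pi,\pi'$ be the laws of $\tau,\tau'$. Then $\pi-\pi'$ equals
\[
(\pi-e^\varepsilon\pi')_+-(e^{-\varepsilon}\pi'-\pi)_+
\]
plus a signed measure dominated by $2\varepsilon\pi'$. The two displayed measures are dominated by $\pi$ and $\pi'$ respectively, and each has mass at most $\delta$ by Definition \ref{def:dp}. H\"older's inequality with exponents $(4/3,8,8)$ gives
\[
\E\langle\psi(\tau),U_j\rangle\le\big(2\varepsilon\sigma_j+2\delta^{1/8}\|U_j\|_{L^8}\big)\|\bar U\|_{L^4}^3 .
\]
If $\|U_j\|_{L^8}\le Cd\sigma_j$, we conclude that $\|\bar U\|_{L^4}\le C\varepsilon\sum_j\sigma_j$.

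Let $r_j$ and $g_j$ be the $j$-th columns of $\tilde W_i\Gamma_i^{-1}$ and $G_i$. The vector $r_j$ is uncorrelated with the other columns of $\tilde W_i$. So $r_j$ and $g_j$ are independent of each other and of the other records, and $r_j$ has covariance at most $2I$. Apply the bound to $s_i=\sum_jy_{ij}r_j$ with $\sigma_j=\sqrt2|y_{ij}|$, and to $S_i=\sum_jr_jg_j^T$ with $\sigma_j=\sqrt2$.

Next, $h_i=\sum_jy_{ij}\,p_j/\|p_j\|^2$, where $p_j$ is the component of $g_j$ orthogonal to the other columns of $G_i$. Given those columns, $p_j$ is a standard Gaussian in dimension $n-B+1\ge d/4$. The bound therefore applies with $\sigma_j=C|y_{ij}|/d$. We obtain
\[
\|a_i\|_{L^4}+d\|b_i\|_{L^4}\le C\varepsilon\sqrt B\,\|y_i\|,\qquad\|A_i\|_{L^4}\le C\varepsilon B .
\]
Summing over $i$ and using the assumptions on the labels completes the proof.
\end{proof}

We now let $u$ vary. Fix $(\tau,\Theta,\mu)$. Averaging $\ell_i$ over later Brownian increments gives $\ell_i$ at the earlier time. So $q_i$ and its derivatives in $(\Theta,\mu)$ are martingales in $u$ under the Wiener measure. Conditioning on $\tau$ reweights that measure by $\prod_iq_i$. Hence $a_i$ and $A_i$ are martingales under the true law. By It\^o's formula,
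\begin{equation}\label{eq:sde}
\mathrm da_i=Y^{-1/2}H_i\,\mathrm d\beta_i,\qquad\mathrm dA_i=Y^{-1/2}(\nabla_\mu A_i)\,\mathrm d\beta_i ,
\end{equation}
where the $\beta_i$ are independent Brownian motions.

The arrays $\nabla_\mu A_i$ and $\nabla_\Theta a_i$ have the same entries. Define
\[
\gamma(u)^2=\sum_i\E\big(\|H_i\|^2+\|\nabla_\Theta a_i\|^2\big).
\]
Apply It\^o's formula to $\|a_i\|^2+\|A_i\|^2$ and to $\|a_i\|^4$, and use Lemma \ref{lem:dp} at time $1/2$. This gives
\begin{equation}\label{eq:hess}
\int_0^{1/2}\gamma(u)^2\,\mathrm du\le CY\cE,\qquad\int_0^{1/2}\sum_i\E\|a_i\|^2\|H_i\|^2\,\mathrm du\le CY^3\cE .
\end{equation}
Call $u$ \emph{good} if $\gamma(u)^2\le C_2Y\cE$. We choose the constant $C_2$ so that the remaining times have measure at most $1/16$.

\subsection{The Discounted Fisher Information}

For $\lambda>0$ put
\[
J=\mathbf a\mathbf a^T,\qquad M=M_\lambda=(I+J/\lambda)^{-1},\qquad\Phi_\lambda=\E\tr(MJ).
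\]
Then $0\preceq M\preceq I$, $\|M^{1/2}\mathbf a\|_{\rm op}\le\sqrt\lambda$ and $\tr(I-M)=\tr(MJ)/\lambda$.

We need a bound on the derivatives of $M$. Let $\partial_1,\dots,\partial_m$ be the derivatives in the entries of $\mu$, or in the entries of one column of $\Theta$. Let $E_i$ be the matrix with columns $\partial_ka_i$. Since $\partial_kM=-M(\partial_kJ)M/\lambda$, every vector $v$ satisfies
\[
\sum_k\big((\partial_kM)v\big)_k=-\frac1\lambda\sum_i\Big(\tr(ME_i)\,a_i^TMv+v^TME_iMa_i\Big).
\]
We have $|\tr(ME_i)|\le\sqrt m\|M^{1/2}E_i\|$, $\|\mathbf a^TMv\|\le\sqrt\lambda\|M^{1/2}v\|$ and $\|M\mathbf a\|\le\sqrt{\lambda m}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:divM}
\Big|\sum_k\big((\partial_kM)v\big)_k\Big|\le2\sqrt{\frac m\lambda}\,\Big(\sum_i\|M^{1/2}E_i\|^2\Big)^{1/2}\|M^{1/2}v\| .
\end{equation}

The next lemma is the main step. At $\lambda=\lambda_0$ it improves the bound $\E\tr J\le C\cE$ by a factor $K$.

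\begin{lemma}\label{lem:key}
If $u$ is good and $\lambda\ge\lambda_0:=d^2/K^2$, then $\Phi_\lambda\le C\cE\sqrt\lambda/d$.
\end{lemma}

\begin{proof}
Put $v_i=Ma_i$, which is $\cF$-measurable. By \eqref{eq:confound}, $\E\,v_i^Ta_i=\E\,v_i^TS_ih_i$.

Condition on $D_i$, $\tau$, $\mu$ and the Brownian motions up to time $u$. Then $h_i$ is fixed, and the log-density of $\Theta$ has gradient $S_i+A_0+A-A_i$. Integrate by parts in $\Theta$ against the field $v_ih_i^T$. In the resulting terms every factor other than $h_i$ is $\cF$-measurable, so $h_i$ may be replaced by $b_i$. Summing over $i$ gives
\begin{equation}\label{eq:key}
\Phi_\lambda=-\E\sum_iv_i^T(A_0+A-A_i)b_i-\E\sum_{i,k,l}(b_i)_l\,\frac{\partial(v_i)_k}{\partial\Theta_{kl}} .
\end{equation}

We bound the terms in turn. We have $\E\|A_0\|_{\rm op}^2\le Cd^2/K$ and $\sum_i\|v_i\|^2\le\tr(MJ)$. By the conditional form of Lemma \ref{lem:dp}, the term with $A_0$ is at most
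\[
\Phi_\lambda^{1/2}\big(\E\|A_0\|_{\rm op}^2\|\mathbf b\|^2\big)^{1/2}\le C\sqrt{\Phi_\lambda\cE/K}.
\]

By \eqref{eq:orth}, $\E\|A\|^2\le C\cE$. Also $\|M\mathbf a\mathbf b^T\|\le\sqrt\lambda\|\mathbf b\|$. So the term with $A$ is at most $C\cE\sqrt\lambda/d$. Since $\|v_i\|\le\sqrt\lambda$, the terms with $A_i$ together obey the same bound.

In the last term of \eqref{eq:key}, the derivative falls either on $a_i$ or on $M$. Put $X=(\sum_i\|\nabla_\Theta a_i\|^2)^{1/2}$. The first case contributes at most $\sqrt m\,X\|\mathbf b\|$. For the second, apply \eqref{eq:divM} to column $l$ of $\Theta$, with $v$ equal to column $l$ of $\mathbf a\mathbf b^T$, and sum over $l$. Since $\|M^{1/2}\mathbf a\mathbf b^T\|\le\sqrt\lambda\|\mathbf b\|$, this contributes at most $2\sqrt m\,X\|\mathbf b\|$. At a good time the expectation of both together is at most
\[
C\gamma(u)\sqrt{\cE/d}\le C\cE\sqrt{Y/d}\le C\cE/K .
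\]

Thus $\Phi_\lambda\le C\sqrt{\Phi_\lambda\cE/K}+C\cE\sqrt\lambda/d+C\cE/K$. The lemma follows because $1/K\le\sqrt\lambda/d$.
\end{proof}

From now on $M=M_{\lambda_0}$.

\begin{lemma}\label{lem:time}
There is a good time at which $\sum_i\E\|M^{1/2}H_i\|^2\le CY\cE/K$.
\end{lemma}

\begin{proof}
Consider the potential
\[
F=\lambda_0\log\det(I+J/\lambda_0)=\lambda_0\int_{\lambda_0}^\infty\tr(M_\lambda J)\,\lambda^{-2}\,\mathrm d\lambda\ \ge0 .
\]
Choose a good time $u_1\in[1/4,1/2]$. By Lemma \ref{lem:key}, $\E F\le C\cE/K$ at time $u_1$.

Half the second derivative of $F$ with respect to $a_i$ in a direction $v$ equals
\[
v^TMv-\frac{(v^TMa_i)^2+(a_i^TMa_i)(v^TMv)}{\lambda_0}\ \ge\ v^TMv-\frac{2\|a_i\|^2\|v\|^2}{\lambda_0}.
\]
It\^o's formula, \eqref{eq:sde} and \eqref{eq:hess} now give
\[
\int_0^{u_1}\sum_i\E\|M^{1/2}H_i\|^2\,\mathrm du\le\frac{CY\cE}K+\frac{CY^3\cE}{\lambda_0}\le\frac{CY\cE}K ,
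\]
where we used $Y^2/\lambda_0\le K^{-2}$. The good times in $[0,u_1]$ have measure at least $3/16$, so one of them satisfies the claim.
\end{proof}

\subsection{A Weighted van Trees Inequality}

Fix the time given by Lemma \ref{lem:time}. By Lemma \ref{lem:key}, if $c_0$ is small then
\begin{equation}\label{eq:rank}
\Phi_{\lambda_0}\le C\cE/K,\qquad\E\|I-M\|^2\le\E\tr(I-M)\le CK\cE/d^2\le m/2 .
\end{equation}
Let $\partial_k=\partial/\partial\mu_k$. We have $mY/\lambda_0\le1$ and $\cE/K\le d^2/\alpha^2$. So \eqref{eq:divM} and Lemma \ref{lem:time} give, for every square-integrable random vector $v$,
\begin{equation}\label{eq:divmu}
\E\Big|\sum_k\big((\partial_kM)v\big)_k\Big|\le\frac{Cd}\alpha\,(\E\,v^TMv)^{1/2}.
\end{equation}
Given $\tau$, $\Theta$ and the Brownian motions up to time $u$, the log-density of $\mu$ has gradient $a+a_0$. Note that $\E\|a_0\|^2=m^2/\alpha^2$.

We first bound $\Psi=\E\,a^TMa$. Let
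\[
Q_i=H_i+a_ia_i^T=\E\big[s_is_i^T-(y_i^T\Gamma_i^{-1}y_i)I\mid\cF\big],\qquad Q=\sum_iQ_i .
\]
Then $\E Q=0$. By \eqref{eq:orth}, Lemma \ref{lem:dp} and the goodness of $u$, we have $\E\|Q\|^2\le CY^2\cE$. Together with \eqref{eq:rank}, this gives
\[
|\E\tr(MQ)|=|\E\tr((I-M)Q)|\le C\cE Y\sqrt K/d\le C\cE/K .
\]
Since $\nabla_\mu a=Q-J$, integration by parts in $\mu$ against the field $Ma$ gives
\[
\Psi=\Phi_{\lambda_0}-\E\tr(MQ)-\E\,a^TMa_0-\E\sum_k\big((\partial_kM)a\big)_k\le\frac{Cd^2}{\alpha^2}+\frac{Cd}\alpha\sqrt\Psi .
\]
Hence $\Psi\le Cd^2/\alpha^2$.

Finally let $v=\mu-\hat\mu(\tau,\Theta)$, which we may assume is square integrable. Integrate by parts in $\mu$ against $Mv$, and use \eqref{eq:rank} and \eqref{eq:divmu}:
\begin{equation}\label{eq:vt}
\frac m2\le\E\tr M=-\E\,v^TM(a+a_0)-\E\sum_k\big((\partial_kM)v\big)_k\le\frac{Cd}\alpha\,(\E\|v\|^2)^{1/2}.
\end{equation}
Therefore $\E\|v\|^2\ge c\alpha^2$, which proves Theorem \ref{thm:core}.

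\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:reduce}

Use the model \eqref{eq:model} with $Y=12B_+$ and features $x=(\sqrt K g,z)/(4\sqrt K)$. If $c_*$ is small, then $K\le\kappa/256$ and the numerical hypotheses of Theorem \ref{thm:core} hold. Moreover, $K\ge2$ forces $d\ge(2/c_*)^2$, so $d$ is as large a constant as we need.

Let $\Omega$ be the event that $\|\Theta\|_{\rm op}\le3\sqrt K$ and $\|\mu\|\le2\alpha$. It has probability at least $1-Ce^{-cd}$. The vector $(\sqrt Kg,z)$ is the image of $(\sqrt Kg,\ \mu y+w)$ under a block triangular matrix. On $\Omega$, this matrix and its inverse have operator norm at most $4$. So in all three problems the covariance $\Sigma$ lies between $I/(256K)$ and $I$. Each estimator $\hat\mu$ below has norm at most $2\alpha$. Hence the complement of $\Omega$ contributes at most $C\alpha^2e^{-cd}$ to $\E\|\hat\mu-\mu\|^2$.

Write a linear predictor as
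\[
\hat f^Tx=f_1^Tg+f_2^Tz=(f_1+\Theta^Tf_2)^Tg+f_2^T(\mu y+w).
\]

\emph{Regression.} Draw the labels independently from $\cN(0,1)$. On $\Omega$ the records are i.i.d.\ from a member of $\mathcal P(\kappa)$. A chi-squared tail bound and Markov's inequality show that the labels satisfy the hypotheses of Theorem \ref{thm:core} with probability at least $3/4$.

The best predictor is $\mu^T(\mu y+w)/(1+\|\mu\|^2)$, so
\[
\|\hat f-f^*\|_\Sigma\ge\Big\|f_2-\frac{\mu}{1+\|\mu\|^2}\Big\| .
\]
Let $\hat\mu$ be the projection of $(1+\alpha^2)f_2$ onto the ball of radius $2\alpha$. On $\Omega$ we have $\|\hat\mu-\mu\|\le2$ and
\[
\|\hat\mu-\mu\|\le2\|\hat f-f^*\|_\Sigma+\|\mu\|\,\big|\|\mu\|^2-\alpha^2\big| .
\]
Theorem \ref{thm:core} now yields
\[
c\alpha^2\le C\,\E\big[\mathbf 1_\Omega\min\{1,\|\hat f-f^*\|_\Sigma^2\}\big]+C\alpha^2/d .
\]
For large $d$ the last term is absorbed on the left. This proves Theorem \ref{thm:main}.

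\emph{Corollary \ref{cor:tight}.} The upper bounds are Theorem \ref{thm:upper}. In the first regime $K=c_*\kappa$, and Theorem \ref{thm:main} gives the lower bound.

The lower bound in the second regime is the standard one, and we include it for completeness. Take $\Theta=0$, $u=0$, $\alpha^2=d^2/\cE$ and $x=(g,z)/\sqrt2$. Lemma \ref{lem:dp} and \eqref{eq:orth} give $\E\|a\|^2\le C\cE$. Then \eqref{eq:vt} with $M=I$ gives $\E\|\hat\mu-\mu\|^2\ge c\alpha^2$, and the reduction above applies unchanged.

\emph{Classification.} Draw the labels uniformly from $\{-1,1\}$. Here $\|\nu\|_{\Sigma^{-1}}=\|\mu\|$. Let $\bar F$ be the standard Gaussian tail function, and let $t$ be the cosine of the angle between $f_2$ and $\mu$. If $f_2=0$, replace it by a fixed unit vector when defining $t$ and $\hat\mu$.

The Bayes error is $\bar F(\|\mu\|)$, and the error of $\hat f$ is at least $\bar F(\|\mu\|\max\{t,0\})$. On $\Omega$ their difference $\Delta$ is therefore at least $c\|\mu\|(1-t)$. With $\hat\mu=\alpha f_2/\|f_2\|$,
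\[
\|\hat\mu-\mu\|^2\le2(\alpha-\|\mu\|)^2+4\|\mu\|^2(1-t)\le2(\alpha-\|\mu\|)^2+C\alpha\Delta .
\]
Since $\E(\alpha-\|\mu\|)^2\le C\alpha^2/d$, Theorem \ref{thm:core} gives $\E[\mathbf 1_\Omega\Delta]\ge c\alpha$.

\emph{Mean estimation.} Set all labels to $1$. Let $(\hat\nu_1,\hat\nu_2)$ be the estimate expressed in the coordinates $(g,z)$. Then
\[
\|\hat\nu-\nu\|^2_{\Sigma^{-1}}=\|\hat\nu_1\|^2+\|\hat\nu_2-\Theta\hat\nu_1-\mu\|^2 .
\]
Apply Theorem \ref{thm:core} to the projection of $\hat\nu_2-\Theta\hat\nu_1$ onto the ball of radius $2\alpha$. This completes the proof of Corollary \ref{cor:other}.

\end{document}
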